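# The Number of Modes of the Generalized Multinomial Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov chain based algorithm of Gu & Yin (2019) rests on a fixed point equation that is stated to have a unique solution whenever the chain is ergodic. Uniqueness can fail, and we determine how badly. For $d$ cells and $n$ observations, the largest number of local maxima of the log-likelihood that are separated by valleys of depth one is

$$\min\{n/d,\ d\log n\}^{(1+o(1))d},$$

provided that $n/d\to\infty$ and $\log\log n=o(d)$. For unlimited $n$ the number saturates at $2^{\Theta(d^2)}$. It saturates at $d^{(k-1)d}e^{O_k(d)}$ if every proper subset appearing in the likelihood has at most $k$ cells. The saturated counts are reached by pooling two kinds of data that are each free of spurious maxima, and all the modes can be made arbitrarily close in height to the global maximum. Every mode traps the algorithm.

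## 1. Introduction

Team contests, partial rankings, and censored or truncated counts all record that an outcome fell in one set of cells, given that it had to fall in a larger set. The resulting likelihood appears in survival analysis (Turnbull, 1976), in multiclass classification (Huang et al., 2006) and in the analysis of incomplete multinomial data (Dong & Yin, 2018). Gu & Yin (2019) call it the generalized multinomial likelihood. Extending a method of Maystre & Grossglauser (2015), they maximize it by repeatedly computing the stationary distribution of a Markov chain. Their Theorem 1 states that ergodicity makes the maximum likelihood estimator (MLE) the only fixed point.

That statement holds for Bradley–Terry and Plackett–Luce data, but in general it fails already with three cells. We therefore ask *how many modes $n$ observations on $d$ cells can create.* We give upper and lower bounds whose logarithms agree asymptotically. Up to $n\approx d^2$, the number of modes keeps pace with the algebraic bound on the number of complex solutions of the likelihood equations. After that it grows only like $(d\log n)^d$, until it saturates at doubly exponential sample sizes.

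Section 2 fixes the framework and reviews earlier work. Section 3 states the theorems, and Section 4 examines which features of the data produce modes. Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. Generalized Multinomial Models

### 2.1. Framework

Let $[d]=\{1,\dots,d\}$ index the cells, let $\Delta$ be the open probability simplex, and write $p(S)=\sum_{i\in S}p_i$. An *observation* is a pair $(A,\mathcal C)$ with $\emptyset\ne A\subsetneq\mathcal C\subseteq[d]$, meaning that $A$ was selected from $\mathcal C$. A data set of $n$ observations, with repetitions allowed, has log-likelihood

$$\ell(p)=\sum_{j=1}^n\{\log p(A_j)-\log p(\mathcal C_j)\}.\tag{1}$$

Since $\ell$ is invariant under scaling of $p$, we use other normalizations when convenient. The *width* of the data is the largest size of a set other than $[d]$ that occurs in (1). Slightly enlarging two classes of Gu & Yin, we distinguish the following observations.

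- **Type A:** $|A|=1$. Such data make $\ell$ concave in $(\log p_i)_i$.
- **Type B:** $\mathcal C=[d]$. Such data make $\ell$ concave in $p\in\Delta$.

For each type A observation, draw arrows from the unselected cells to the selected one. We call the data *regular* if this graph is strongly connected. All terms of (1) are negative, so $\ell(p)\ge-a$ forces $p_{i'}\ge e^{-a}p_i$ along every arrow $i\to i'$. For regular data the superlevel sets of $\ell$ in $\Delta$ are therefore compact, and an MLE exists.

Two points $p,q$ are *$\gamma$-separated* for a function $f$ if every path between them contains a point at which $f\le\min\{f(p),f(q)\}-\gamma$. A *system of modes* is a set of local maximizers of $\ell$ in $\Delta$ that are pairwise $1$-separated. We study two quantities:

- $M(d,n)$ is the largest size of a system of modes over data sets with at most $n$ observations.
- $M_k(d)$ is the largest size of a system of modes over data sets of width at most $k$, with no limit on $n$.

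Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2. Existing Results

Uniqueness for type A data under strong connectivity goes back to Ford (1957) and Hunter (2004). For team comparisons, Huang et al. (2006) note the lack of concavity and obtain global optimality in special cases.

The general bound available is algebraic. The likelihood is a product of powers of linear forms, so its isolated critical points are bounded in number by the maximum likelihood degree of a hyperplane arrangement (Varchenko, 1995; Orlik & Terao, 1995; Catanese et al., 2006). With $m$ forms this is at most $\binom m{d-1}$. When all exponents are positive, the critical points lie in different regions of the arrangement, and at most one lies in $\Delta$. In (1) the exponents have both signs, and the theory does not say how many critical points can be maxima inside $\Delta$.

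We are not aware of earlier work determining this number. The analogous question for Gaussian mixture densities is studied by Améndola et al. (2020).

We borrow three ideas. Our proof of the algebraic bound uses the orthogonality of critical points in Varchenko (2006). Counting deep maxima by local polynomial approximation follows Yomdin (1985) and Buhovsky et al. (2022). Their setting is compact with constants depending on the dimension, whereas we must control both the dependence on $d$ and the singularities at the boundary. Finally, one construction uses a rational product of the kind introduced by Newman (1964).

## 3. Counting the Modes

The first theorem describes the dependence on the sample size.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $d\ge C_0$, $n\ge C_0d$ and $\lambda=\log\min\{n/d,\ d\log n\}$. Then*

$$d\lambda-O(d\log\lambda+\lambda^2)\ \le\ \log M(d,n)\ \le\ d\lambda+O(d).\tag{2}$$

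*In particular, $\log M(d,n)\sim d\lambda$ when $n/d\to\infty$ and $\log\log n=o(d)$. Throughout the stated range,*

$$\log M(d,n)=\Theta\big(d\min\{\lambda,d\}\big).$$

*The lower bounds are attained by regular data.*

The second describes the saturated regime. Note that $M_{d-1}(d)=\sup_nM(d,n)$.

**Theorem 2** *Uniformly for $2\le k\le d-1$,*

$$\log M_k(d)=(k-1)\,d\log(d/k)+O(kd).$$

*Moreover,*

$$2^{\binom{d-2}{2}}\le M_{d-1}(d)\le2^{d(d-1)}.$$

*For every $\varepsilon>0$, the lower bounds are attained by regular data in which each observation is of type A or type B, and each counted mode is nondegenerate and satisfies $\ell>\max\ell-\varepsilon$. The upper bounds also hold for the number of strict local maxima.*

To connect these counts with the algorithm, put $B_j=\mathcal C_j\setminus A_j$. Gu & Yin iterate the map $T$ that sends $p$ to the stationary distribution of the chain with off-diagonal rates

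$$\sigma_{ii'}(p)=\sum_{j:\ i\in B_j,\ i'\in A_j}\frac{p_{i'}}{p(A_j)\,p(\mathcal C_j)}.$$

For regular data the chain is irreducible, so $T:\Delta\to\Delta$ is well defined and continuous. By their equations (6)–(8), its fixed points are exactly the critical points of $\ell$.

**Theorem 3** *For regular data, $\ell(T(p))\ge\ell(p)$, with equality only if $T(p)=p$. Every connected component of every set $\{\ell>\tau\}$ is mapped into itself. Hence a system of $N$ modes gives $N$ disjoint open sets that the algorithm never leaves. Every nondegenerate local maximizer attracts all nearby starting points.*

## 4. Factors Influencing the Number of Modes

### 4.1. Motivation: Three Cells

Take the following 24 observations:

- $(\{i\},[3])$ once for each $i$;
- $(\{1,2\},[3])$ fifteen times;
- $(\{3\},\{1,3\})$ and $(\{3\},\{2,3\})$ three times each.

These data are regular. With $p\propto(x,y,1)$, $s=x+y$ and $u=xy$,

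$$\ell=\log u-3\log(1+s+u)+15\log s-18\log(1+s).$$

For fixed $s$, the maximum over $u>0$ is at $u=(1+s)/2$. Up to a constant, what remains is $15\log s-20\log(1+s)$, which is largest at $s=3$. There are thus exactly two MLEs, $(1,2,1)/4$ and $(2,1,1)/4$.

Both are fixed points of $T$, so Theorem 1 of Gu & Yin needs a further hypothesis. From their uniform starting point, symmetry keeps $p_1=p_2$, and the algorithm finds neither MLE.

### 4.2. Sample Size

Table 1 compares Theorem 1 with the algebraic bound. That bound has the correct leading exponent up to $n=d^2$. Beyond this point, no polynomial increase of the sample changes the leading exponent.

*Table 1.* Limit of $\log(\text{count})/(d\log d)$ as $d\to\infty$

| Sample size | Algebraic upper bound | $M(d,n)$ |
|---|---|---|
| $n=d^\alpha$, $1<\alpha\le2$ | $\alpha-1$ | $\alpha-1$ |
| $n=d^\alpha$, $\alpha>2$ | $\alpha-1$ | $1$ |
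| $n=\exp(d^\alpha)$, $\alpha>0$ | $\infty$ | $1+\alpha$ |

### 4.3. Type and Level of Incompleteness

Very little incompleteness is needed. The first two rows of Table 1 are attained by contests involving at most three players (Proposition 3). The last row and Theorem 2 are attained by pooling type A with type B data, although each type alone gives a concave problem in suitable coordinates. For example, the case $k=2$ combines Bradley–Terry games with multinomial draws that are each known to within two cells. It already gives $d^de^{O(d)}$ modes.

### 4.4. Confidence Regions

Fix $a>0$. Apply Theorem 2 with $\varepsilon<a/\lceil a\rceil$ and repeat the data $\lceil a\rceil$ times. The likelihood ratio region $\{\ell>\max\ell-a\}$ then contains all the counted modes, in different components. At any prescribed level it can thus have at least $2^{\binom{d-2}{2}}$ connected components.

## 5. Conclusion

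The largest number of modes passes through three regimes as the sample grows: roughly $(n/d)^d$, then $(d\log n)^d$, and finally $2^{\Theta(d^2)}$. The Markov chain based algorithm increases the likelihood at every step, but it cannot cross a valley.

We have determined the leading term of the logarithm in the first two regimes, and in the saturated regime for widths $k=o(d)$. For unrestricted width and sample size we have determined only its order: the coefficient of $d^2$ in the binary logarithm lies between $1/2$ and $1$. All the counts are worst-case statements and do not describe typical samples from a correctly specified model.

---

# Supplementary Material

## A. Upper Bounds

Both upper bounds apply to arbitrary separated points, whether or not they are maximizers.

**Lemma 1** *Let $f$ be continuous on $\Delta$ or on a closed cube, with compact superlevel sets. If $p^1,\dots,p^N$ are pairwise $\gamma$-separated for some $\gamma>0$, then $f$ has at least $N$ local maximizers.*

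*Proof.* Let $U_a$ be the component of $\{f>f(p^a)-\gamma\}$ containing $p^a$. These sets are relatively open and path connected, so separation makes them disjoint. The set $U_a\cap\{f\ge f(p^a)\}$ is compact, so $f$ attains a maximum on $U_a$. ∎

### A.1. The algebraic bound

**Proposition 1** *Let $\mathcal F$ consist of the singletons and all proper subsets of $[d]$ occurring in (1), and let $m=|\mathcal F|$. For any $\gamma>0$, a set of pairwise $\gamma$-separated points has at most $\binom m{d-1}$ elements.*

*Proof.* Take $N$ such points and put $f=\ell+\sum_i\epsilon_i\log p_i$ with small $\epsilon_i>0$. Then $f\le\ell\le 0$, the superlevel sets of $f$ are compact, and the points are $\gamma/2$-separated for $f$. By Lemma 1, $f$ has $N$ distinct critical points $q^1,\dots,q^N$.

Let $V=\{v:\sum_i v_i=0\}$. The differentials of the functions $\log p_i$ span $V^*$. By the parametric form of Sard's theorem, we may therefore choose the $\epsilon_i$ so that all critical points of $f$ are nondegenerate.

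Write $f=\sum_{S\in\mathcal F}w_S\log p(S)$ on $\Delta$, and define a bilinear form on $V$ by

$$H_{p,q}(u,v)=\sum_{S\in\mathcal F}w_S\frac{u(S)v(S)}{p(S)q(S)}.$$

The form $H_{p,p}$ is minus the Hessian of $f$. For distinct critical points $p,q$,

$$H_{p,q}(q-p,v)=df_p(v)-df_q(v)=0.$$

So the $N\times N$ matrix with entries $\det H_{q^a,q^b}$ is diagonal and nonsingular. By the Cauchy–Binet formula,

$$\det H_{p,q}=\sum_{\mathcal B}\kappa_{\mathcal B}\prod_{S\in\mathcal B}\frac1{p(S)}\prod_{S\in\mathcal B}\frac1{q(S)},$$

where $\mathcal B$ ranges over the $(d-1)$-element subsets of $\mathcal F$ and the $\kappa_{\mathcal B}$ are constants. The matrix therefore has rank at most $\binom m{d-1}$. ∎

Finitely many strict local maximizers are always $\gamma$-separated for some $\gamma>0$, so the bound covers them too. Since $m\le\min\{2n+d,2^d\}$, for $n\ge d$ we obtain

$$M(d,n)\le\min\{(3en/d)^d,\ 2^{d(d-1)}\}.\tag{3}$$

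### A.2. The analytic bound

**Proposition 2** *If $n\ge d\ge2$, a set of pairwise $1$-separated points has at most $d!\,(C\log n)^d$ elements.*

*Proof.* At the cost of a factor $d!$, consider only points with $1=p_1\ge\dots\ge p_d$.

*Step 1: charts.* Put $\delta=1/100$ and $s_i=p_i+\dots+p_d$. Call $i$ a *leader* if $i=1$ or $s_i\le\delta p_{i-1}$, and a *follower* otherwise. A *block* consists of a leader and the followers that come before the next leader.

Put $a_h=1$ for a leader $h$. For a follower $i$ in the block of $h$, let $a_i$ be the largest integer power of $1+\delta$ strictly below $p_i/p_h$. The $a_i$ are nonincreasing along each block. Let $b_h$ be their sum over the block of $h$, so that $b_hp_h\le s_h$. There is then a point $z\in(0,1]^{d-1}$ with

$$p_i=a_i(1+\delta z_i)\,p_h\quad(i\text{ a follower of }h),\qquad p_h=\frac{\delta z_h}{b_h}\,p_{h-1}\quad(h>1\text{ a leader}).\tag{4}$$

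The leaders and the numbers $a_i$ form the *pattern* of $p$. For a fixed pattern, (4) defines a polynomial map $z\mapsto p(z)$.

*Step 2: there are at most $C^d$ patterns.* Let $r_i=s_i/p_i\ge1$. For a follower we have $s_{i-1}/s_i\le101$, so

$$p_{i-1}/p_i\le101\,r_i/r_{i-1}.$$

For a leader $i>1$ we have $r_{i-1}\le1+\delta$, so $1\le101\,r_i/r_{i-1}$. Multiplying these inequalities and using $r_d=1\le r_1$ gives

$$\prod_{i\text{ a follower}}p_{i-1}/p_i\le101^d.$$

Hence the nonnegative integers $\log_{1+\delta}(a_{i-1}/a_i)$, taken over the followers, have sum at most $d\log_{1+\delta}101+d$. There are at most $C^d$ such sequences and at most $2^d$ choices of leaders.

*Step 3: analytic continuation.* Fix a pattern and let $z$ be complex with all $|z_i|\le2$. By (4), the sum of $|p_i|$ over the block of a leader $h>1$ is at most $3\delta|p_{h-1}|$. Summing a geometric series over the later blocks gives

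$$\sum_{i\ge h}|p_i|\le4\delta|p_{h-1}|.$$

Given a nonempty set $S$, let $B$ be the first block that meets it, with leader $h$ and last element $e$. Put $\alpha=\sum_{i\in S\cap B}a_i\ge a_e$. Since $|p_e|\le(1+2\delta)a_e|p_h|$,

$$|p(S)-\alpha p_h|\le\{2\delta+4\delta(1+2\delta)\}\,\alpha|p_h|\le\alpha|p_h|/2.$$

The polynomial $p(S)$ is divisible by $p_h$. Thus $p(S)=\alpha p_h(1+g_S)$ for a real polynomial $g_S$ with $|g_S|\le1/2$ on the polydisc. Also, $p_h$ is a positive constant times a product of variables $z_i$ and of at most one factor $1+\delta z_i$ from each earlier block. For $z\in(0,1]^{d-1}$ we conclude that

$$\ell(p(z))=\text{const}+\sum_i\gamma_i\log z_i+G(z),$$

where $G$ is holomorphic near the closed polydisc and $|G|\le2nd$ on it.

*Step 4: counting.* Apply Cauchy's estimate to $t\mapsto G(tz)$. It shows that the homogeneous part of $G$ of degree $j$ is at most $2nd\,2^{-j}$ in absolute value on $[0,1]^{d-1}$. So the Taylor polynomial $P$ of degree $D=\lceil\log_2(16nd)\rceil$ is within $1/8$ of $G$ there.

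Suppose that $N$ of the separated points have this pattern. Their coordinates lie in some cube $Q=[\eta,1]^{d-1}$ with $0<\eta<1$. For $\tilde\gamma$ close to $\gamma$, the function

$$f=\text{const}+\sum_i\tilde\gamma_i\log z_i+P$$

is within $1/4$ of $\ell(p(z))$ on $Q$. The points are then $1/2$-separated for $f$, so $f$ has at least $N$ local maximizers on $Q$.

A local maximizer in the relative interior of a $j$-dimensional face solves the $j$ equations $z_i\partial_iP=-\tilde\gamma_i$ in the free coordinates. By Sard's theorem, we may choose $\tilde\gamma$ so that all these solutions are nondegenerate, on every face. Bézout's theorem allows at most $D^j$ of them per face. Therefore

$$N\le\sum_j\binom{d-1}{j}2^{d-1-j}D^j=(D+2)^{d-1}\le(C\log n)^d.\qquad∎$$

## B. Lower Bounds for a Given Sample Size

We use three elementary facts.

**Peaks.** Call a compact set $Q\subset\Delta$ a *peak* if $\max_{\partial Q}\ell\le\max_Q\ell-1$. If several peaks have disjoint interiors, choosing a maximizer in each gives a system of modes. Indeed, a path between two of these maximizers crosses both boundaries.

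**Rescaling.** Suppose some of the $p_i$ are multiplied by $e^x$. The derivative of any one term of (1) with respect to $x$ is a difference of two numbers in $[0,1]$, so it has absolute value at most $1$.

**Links.** For positive integers $R,K$, an *$(R,K)$-link* from cell $u$ to cell $v$ consists of $KR$ copies of $(\{v\},\{u,v\})$ and $K$ copies of $(\{u\},\{u,v\})$. Put $\xi=\log\{p_v/(Rp_u)\}$. Up to a constant, the link contributes $K\psi_R(\xi)$, where

$$\psi_R(0)=0,\qquad\psi_R'(\xi)=\frac{R(1-e^\xi)}{1+Re^\xi}.$$

Since $|\psi_R'(\xi)|\ge\tanh(|\xi|/2)$,

$$\psi_R(\xi)\le-\xi^2/5\qquad(|\xi|\le1).\tag{5}$$

In both constructions below, links hold a few *anchor* cells in place, and each remaining *free* cell chooses among many positions. We relabel the cells so that the anchors start at $0$, and we normalize $p_0=1$.

### B.1. Small samples

**Proposition 3** *Let $q\ge1$ be an integer with $2q+1<d$. There are regular data with at most $Cqd$ observations, all with $|\mathcal C_j|\le3$, that have a system of $(q+1)^{d-2q-1}$ modes.*

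*Proof.* The anchors are $0,\dots,2q$. For $1\le w\le2q$, join $w-1$ to $w$ by a $(10^6,30d)$-link with coordinate $\xi_w$. For each free cell $i$, include:

- one copy each of $(\{0\},\{0,i\})$ and $(\{i\},\{0,i\})$;
- two copies of $(\{u,i\},\{u,u+1,i\})$ for every odd $u<2q$.

These data are regular and have the stated size.

Put $\beta_w=p_w$ if $w$ is zero or odd, and $\beta_w=p_{w-1}+p_w$ otherwise. For a free cell $i$, write $\tau_w=p_i/(p_i+\beta_w)$. Then

$$\frac{\partial\ell}{\partial\log p_i}=1-2\sum_{w=0}^{2q}(-1)^w\tau_w.\tag{6}$$

Assign an even anchor $v(i)$ to each free cell, and use the coordinates $\xi_w$ and $y_i=\log(p_i/p_{v(i)})$. Consider the box $|\xi_w|\le1$, $|y_i|\le6$. On it, consecutive anchors have ratio at least $e^{12}$. Hence different assignments give disjoint boxes, the $\beta_w$ increase, and $p_w\le\beta_w\le2p_w$. We show that each box is a peak.

*Faces $|y_i|=6$.* Suppose $4\le|y_i|\le6$. Replacing $\tau_w$ by the indicator of $p_i>p_w$ changes it by at most $2e^{-|\log(p_i/p_w)|}$. Doing so for all $w$ changes (6) by at most

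$$4e^{-4}+\frac{8e^{-6}}{1-e^{-12}}<\frac12.$$

Because $v(i)$ is even, the resulting value is $-\operatorname{sign}y_i$. Moving from $|y_i|=6$ to $|y_i|=4$ therefore raises $\ell$ by at least $1$.

*Faces $|\xi_w|=1$.* Changing $\xi_w$ rescales the anchors $w,\dots,2q$ and the free cells assigned to them. Consider the observations involving one free cell $i$.

If all anchors of such an observation lie on one side of the link, its derivative in $\xi_w$ is either zero or, up to sign, its derivative in $\log p_i$. The absolute values of the latter derivatives sum to at most

$$(1-\tau_0)+\tau_0+2\sum_{u\text{ odd}}(\tau_u-\tau_{u+1})\le3.$$

At most two of the observations involving $i$ have anchors on both sides, and each contributes at most $1$. So all the free cells together contribute at most $5d$ to $|\partial\ell/\partial\xi_w|$. By (5), moving $\xi_w$ from $\pm1$ to $0$ raises $\ell$ by at least $6d-5d\ge1$. ∎

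### B.2. Large samples

**Proposition 4** *There is an absolute constant $C_1\ge2$ with the following property. Let $q,s\ge1$ be integers with $q+s+1<d$, and put $L=2^s$. There are regular data with at most $(de^L)^{C_1}$ observations, each of type A or B, that have a system of $(qL/2)^{d-q-s-1}$ modes.*

*Proof. Step 1: an oscillating function with small integer coefficients.* Put $r=q+s$ and $h=1/(2L)$. The $qL$ integers

$$(L+u)2^v\qquad(0\le u<L,\ 0\le v<q)$$

are less than $2^r$, and their logarithms are at least $h$ apart. Discard the largest and call the others $\beta_1<\dots<\beta_m$. The number $m=qL-1$ is odd. Define $\Pi$ and its partial fraction coefficients by

$$\Pi(t)=\prod_{a=1}^m\frac{\beta_a-t}{\beta_a+t},\qquad\frac{\Pi(t)}t=\frac1t+\sum_{a=1}^m\frac{c_a}{t+\beta_a}.$$

The $a$-th factor of $\Pi$ has absolute value $\tanh(|\log(t/\beta_a)|/2)$. Suppose $\log t$ is at distance at least $h/4$ from every $\log\beta_a$. Then the $j$-th nearest of these points on either side is at distance at least $jh/4$. Since $\int_0^\infty\log\coth x\,dx=\pi^2/8$,

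$$|\Pi(t)|\ge\prod_{j\ge1}\tanh^2(jh/8)\ge e^{-2\pi^2/h}\ge e^{-40L}.\tag{7}$$

The same estimate at $t=\beta_a$, with the $a$-th factor omitted, gives

$$|c_a|=2\prod_{b\ne a}\left|\frac{\beta_b+\beta_a}{\beta_b-\beta_a}\right|\le2e^{40L}.$$

Let $W=\lceil(m+40L)e^{40L}\rceil$, let $w_a$ be an integer nearest to $Wc_a$, and put

$$F(t)=W\log t+\sum_aw_a\log(t+\beta_a).$$

Then $|tF'(t)-W\Pi(t)|\le m/2$. Letting $t\to\infty$, where $\Pi\to-1$, shows that some $w_a$ is negative.

For odd $a$, let $I_a=\{t:|\log(t/\beta_a)|\le h/2\}$. These $qL/2$ intervals are disjoint, and $\Pi$ changes sign from positive to negative at the center of each. Where $h/4\le|\log(t/\beta_a)|\le h/2$, estimate (7) shows that $tF'(t)$ has the sign of $\Pi(t)$ and absolute value at least $40L$. Moving inward from either end of $I_a$ therefore raises $F$ by at least $40Lh/4=5$.

*Step 2: the data.* The anchors are $0,\dots,r$. Write $\beta_a=\sum_{v\in S_a}2^v$ with $S_a\subseteq\{0,\dots,r-1\}$. For each free cell $i$, include:

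- $W$ copies of $(\{i\},[d])$;
- $w_a$ copies of $(S_a\cup\{i\},[d])$ whenever $w_a>0$;
- $|w_a|$ copies of $(\{\min S_a\},S_a\cup\{i\})$ whenever $w_a<0$.

Let $\Lambda$ be the total number of these observations. Since $m\le dL$, we have $\Lambda\le(de^L)^C$. Put

$$R=2d\Lambda,\qquad K=20d^2\Lambda^2.$$

Add a $(2,K)$-link from $v-1$ to $v$ for $1\le v<r$, and an $(R,K)$-link from $r-1$ to $r$. The total size is at most $(de^L)^{C_1}$.

The data are regular. The anchors are strongly connected, each free cell receives an arrow from every other cell, and each free cell sends an arrow to an anchor.

*Step 3: the peaks.* Use the link coordinates $\xi_1,\dots,\xi_r$ and the free values $p_i$. Assign an odd index $a(i)$ to each free cell, and consider the box

$$|\xi_v|\le1/(d\Lambda),\qquad p_i\in I_{a(i)}.$$

At $\xi=0$ we have $p_v=2^v$ for $v<r$ and $p_r=R2^{r-1}$. All cells other than $r$ have total mass at most $d2^r$. Thus $\log p([d])-\log p_r\in[0,1/\Lambda]$ at $\xi=0$.

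Moving $\xi$ away from $0$ within the box changes the sum of the $\Lambda$ non-link terms by at most $1$. Consequently, on the box,

$$\ell=\text{const}+K\sum_v\psi_{R_v}(\xi_v)+\sum_{i\text{ free}}F(p_i)+E,\qquad-2\le E\le1,$$

where $R_v\in\{2,R\}$ is the ratio of the $v$-th link.

From a face on which $p_i$ is an endpoint, Step 1 gives a gain of at least $5-3$. From a face $|\xi_v|=1/(d\Lambda)$, setting $\xi_v=0$ gains at least $4-3$ by (5). The boxes are therefore disjoint peaks. ∎

### B.3. Proof of Theorem 1

The upper bounds follow from (3) and Proposition 2. For the lower bound in (2), note that $\lambda$ is large when $C_0$ is large.

*Case $n<d^{2C_1}$.* Take $q=\lfloor ce^\lambda/\lambda^2\rfloor\ge1$ with $c$ small. Since $e^\lambda\le n/d$, the data of Proposition 3 have at most $n$ observations. Also $e^\lambda\le2C_1d\log d$, and $x/\log x$ increases for $x>e$. Hence $e^\lambda/\lambda\le2C_1d$, which gives $q\le d/\lambda$. Therefore

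$$\log M(d,n)\ge(d-2d/\lambda-1)(\lambda-2\log\lambda-C).$$

*Case $n\ge d^{2C_1}$.* Here $\lambda=\log(d\log n)$. Let $L=2^s$ be the largest power of two not exceeding $(\log n)/(2C_1)$, and let $q=\lceil d/\lambda\rceil$. Then $1\le s\le2\lambda$ and $(de^L)^{C_1}\le n$. If $q+s+1\ge d$, then $d=O(\lambda)$ and the lower bound is trivial. Otherwise Proposition 4 gives

$$\log M(d,n)\ge(d-d/\lambda-2\lambda-2)(\lambda-\log\lambda-C).$$

Both cases yield (2). For a small constant $c$ and large $C_0$, (2) gives $\log M(d,n)\ge d\lambda/2$ whenever $\lambda\le cd$. If $\lambda>cd$, decrease $n$ until $\lambda\in[cd-1,cd]$ and use the monotonicity of $M$ in $n$. Together with (3), this proves the remaining assertion. ∎

## C. Proof of Theorem 2

We now let each cell oscillate on such a small scale that it can also serve as an anchor for all later cells.

Fix $0<\varepsilon<1$. Call a smooth function $g$ on a Euclidean space, bounded above, *$N$-modal* if it has $N$ nondegenerate local maximizers such that:

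- their values exceed $\sup g-\varepsilon$;
- for some $\gamma>2$, they lie in distinct components of $\{g>\sup g-\gamma\}$.

Such maximizers are pairwise $1$-separated. A function of no variables is $1$-modal.

**Lemma 2** *Let $G(x,y)$ be smooth, with $x\in\mathbb R$ and $\partial_xG$ bounded, and suppose that $G(x_0,\cdot)$ is $N$-modal. Let $0=\beta_1<\dots<\beta_{2r}$. There are integers $w_s$ with $w_1>0>\sum_sw_s$ such that*

$$G(x,y)+\sum_{s=1}^{2r}w_s\log(e^x+\beta_s)$$

*is $rN$-modal.*

*Proof.* Put $g=G(x_0,\cdot)$ and normalize $\sup g=0$. Let $y_1,\dots,y_N$ and $\gamma$ be as in the definition. Choose $\eta>0$ with $\gamma-4\eta>2$ and $g(y_\nu)-4\eta>-\varepsilon$ for all $\nu$.

By the implicit function theorem and the bound on $\partial_xG$, there is a bounded open interval $I\ni x_0$ on which the following hold:

- $|G(x,y)-g(y)|\le\eta$ for all $y$;
- each $y_\nu$ continues to a smooth branch $y_\nu(x)$ of nondegenerate local maximizers of $G(x,\cdot)$;
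- this branch stays in the same component of $\{g>-\gamma\}$, and $G(x,y_\nu(x))\ge g(y_\nu)-\eta$.

Choose $x_1<\dots<x_r$ in $I$. For $F(x)=\sum_sc_s\log(e^x+\beta_s)$, impose $F'(x_a)=0$ and $F(x_a)=F(x_1)$ for all $a$. These are $2r-1$ homogeneous linear conditions on $2r$ coefficients, so there is a nonzero solution.

With $t=e^x$, we have $dF/dt=Q(t)/\prod_s(t+\beta_s)$ for a nonzero polynomial $Q$ of degree at most $2r-1$. Rolle's theorem gives a further critical point $x_a'\in(x_a,x_{a+1})$ for each $a<r$. Thus $Q$ has $2r-1$ distinct positive zeros. They are simple, and there are no others.

Choose the sign so that $Q(0)>0$. Then $c_1>0>\sum_sc_s$, and the points $x_a$ are exactly the global maximizers of $F$, all nondegenerate. Subtract a constant so that $\max F=0$. The slopes of $F$ at $\mp\infty$ are $c_1$ and $\sum_sc_s$. Hence, for some $\kappa>0$,

$$F(x)\le-\kappa(1+|x-x_0|)\qquad(x\notin I).\tag{8}$$

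Dirichlet's simultaneous approximation theorem gives a sequence $W\to\infty$ and integers $w_s=w_s(W)$ with $w_s-Wc_s\to0$. For large $W$ they satisfy $w_1>0>\sum_s w_s$. Up to a constant, the function in the lemma is

$$H=G+WF+E_W,\qquad E_W(x)=\sum_s(w_s-Wc_s)\log(e^x+\beta_s).$$

Here $E_W\to0$ in $C^2$ on compact sets, and $|E_W(x)|\le o(1)(1+|x-x_0|)$ everywhere. For large $W$ we obtain three facts.

1. We have $H(x,y)\le g(y)+2\eta$ everywhere. On $I$ this follows from the choice of $I$. Off $I$ it follows from (8) and the bound on $\partial_xG$. Evaluating at $x=x_1$ also gives $\sup H\ge-2\eta$.

2. We have $H(x_a',y)\le-\gamma$ for all $a<r$ and all $y$, because $F(x_a')<0$.

3. The function $x\mapsto H(x,y_\nu(x))/W$ tends to $F$ in $C^2$ near $x_a$. So $H(x,y_\nu(x))$ has a nondegenerate local maximum near $x_a$, of value at least $H(x_a,y_\nu(x_a))\ge g(y_\nu)-2\eta$. Its second derivative there is the Schur complement of the negative definite $y$-block of the Hessian of $H$. The point is therefore a nondegenerate local maximizer of $H$.

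These $rN$ maximizers have values above $\sup H-\varepsilon$. By facts 1 and 2, the set $\{H>\sup H-(\gamma-4\eta)\}$ lies in $\{(x,y):g(y)>-\gamma\}$ and misses every hyperplane $x=x_a'$. So the maximizers lie in distinct components of it. ∎

*The construction.* Normalize $p_1=1$ and use the coordinates $\log p_h$. For $2\le h\le d-1$, give $p_h$ the reference value $2^{h-1}$. There are

$$m_h=\sum_{j=0}^{k-1}\binom{h-1}j\ge2$$

sets $S$ with $\max S=h$ and $|S|\le k$. Put $r_h=\lfloor m_h/2\rfloor$, and let $\mathcal F_h$ consist of $2r_h$ of these sets, including $\{h\}$. At the reference values, the numbers $p(S\setminus\{h\})$ for $S\in\mathcal F_h$ are distinct.

Starting from $G_d=0$, we choose integers $w_S$ for $h=d-1,\dots,2$ and set

$$G_h=G_{h+1}+\sum_{S\in\mathcal F_h}w_S\log p(S)+\sum_{S\in\mathcal F_h:\,w_S<0}|w_S|\log p_{\min S}.$$

We maintain the following property. When $p_2,\dots,p_{h-1}$ are held at their reference values, $G_h$ is $(r_h\cdots r_{d-1})$-modal in $\log p_h,\dots,\log p_{d-1}$.

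Lemma 2 supplies the integers. Apply it with $G=G_{h+1}$, $x=\log p_h$ and $x_0=\log2^{h-1}$, taking for the $\beta_s$ the reference values of $p(S\setminus\{h\})$. Since $w_{\{h\}}>0$, every $S$ with $w_S<0$ has $\min S<h$. The last sum in $G_h$ is thus constant in the variables under consideration, and the property holds.

Now include $w_S$ copies of $(S,[d])$ when $w_S>0$, and $|w_S|$ copies of $(\{\min S\},S)$ when $w_S<0$. If $n_B$ observations are of the first kind, the log-likelihood is $G_2-n_B\log p([d])$. On the slice $p_d=R$ it equals, up to a constant,

$$G_2-n_B\log\{1+p([d-1])/R\}.$$

This function is at most $G_2$ and tends to $G_2$ in $C^2$ on compact sets as $R\to\infty$. Hence its supremum converges to $\sup G_2$, the nondegenerate maximizers persist, and its superlevel sets lie inside those of $G_2$. It is therefore $\prod_hr_h$-modal for large $R$.

Apply Lemma 2 once more, with $x=\log p_d$, $x_0=\log R$, $r=1$ and $(\beta_1,\beta_2)=(0,1)$. The added terms are realized by $w_1$ copies of $(\{d\},\{1,d\})$ and $-(w_1+w_2)$ copies of $(\{1\},\{1,d\})$.

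The final data have width at most $k$, and every observation is of type A or B. They are regular: each $h$ with $2\le h\le d-1$ receives arrows from all other cells and sends an arrow to a smaller cell, while $1$ and $d$ are joined in both directions. Their log-likelihood is $\prod_hr_h$-modal. With Proposition 1 we obtain

$$\prod_{h=2}^{d-1}\lfloor m_h/2\rfloor\ \le\ M_k(d)\ \le\ \binom m{d-1},\qquad m=\sum_{j=1}^k\binom dj\le(ed/k)^k.$$

For $k=d-1$ we have $m_h=2^{h-1}$. The product is then $2^{\binom{d-2}2}$, and the upper bound is at most $2^{d(d-1)}$.

For general $k$, use

$$\lfloor m_h/2\rfloor\ge\frac{m_h}3\ge\frac13\left(\frac{h-1}{k-1}\right)^{k-1},\qquad\binom m{d-1}\le\left(\frac{em}{d-1}\right)^{d-1}.$$

Since $\log\{(d-2)!\}=d\log d-O(d)$, both bounds have logarithm $(k-1)d\log(d/k)+O(kd)$. ∎

## D. Proof of Theorem 3

Let $\pi=T(p)$. Stationarity gives $\sum_{i\ne i'}\pi_i\sigma_{ii'}(p)(f_{i'}-f_i)=0$ for every vector $f$. Taking $f_i=p_i/\pi_i$ yields

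$$0=\sum_j\frac1{p(A_j)p(\mathcal C_j)}\Big\{\pi(B_j)\sum_{i\in A_j}\frac{p_i^2}{\pi_i}-p(B_j)p(A_j)\Big\}.$$

By the Cauchy–Schwarz inequality, $\sum_{i\in A_j}p_i^2/\pi_i\ge p(A_j)^2/\pi(A_j)$. Hence

$$0\ge\sum_j(\rho_j-1)\ge\sum_j\log\rho_j=\ell(p)-\ell(\pi),\qquad\rho_j=\frac{p(A_j)/p(\mathcal C_j)}{\pi(A_j)/\pi(\mathcal C_j)}.$$

If equality holds, the ratio $\pi_i/p_i$ is constant on each $A_j$, and that constant equals its $p$-weighted mean on $B_j$. So if the ratio is maximal at the head of an arrow, it is also maximal at the tail. Strong connectivity gives $\pi=p$.

Let $U$ be a component of $\{\ell>\tau\}$. Its image $T(U)$ is a connected subset of $\{\ell>\tau\}$. As in Lemma 1, $\ell$ attains a maximum on $U$, and the maximizer is a fixed point of $T$. Thus $T(U)$ meets $U$, and so $T(U)\subseteq U$. For a system of modes, the sets $U_a$ of Lemma 1 are therefore disjoint invariant open sets.

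Finally, let $p^*$ be a nondegenerate local maximizer. For $\tau$ just below $\ell(p^*)$, the component $U$ containing $p^*$ has compact closure containing no other critical point. Along an orbit in $U$, the values of $\ell$ increase to a limit. Any limit point $q$ of the orbit therefore satisfies $\ell(T(q))=\ell(q)$, so it is a fixed point and equals $p^*$. ∎
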